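# DIVERGENCE OF AN INTERIOR-POINT METHOD DESPITE CONVEXITY AND NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Wright proved superlinear convergence of an interior-point method for monotone variational inequalities under six assumptions on the problem, together with the hypothesis that the iterates have a limit point. We show that this hypothesis cannot be removed. Fix the parameters of the method, and any measurable rule that selects the centering parameter and first trial step from the data at the iterates. Then there is a smooth, strictly convex program in three nonnegative variables, with a nondegenerate solution, on which the iterates tend to infinity from a set of primal-dual starting pairs of positive volume. The residual norm nevertheless decreases at every step. For starting points with nonnegative constraint residual, we find the exact threshold on the neighborhood width for such failures. We also show that one extra line-search test makes the hypothesis unnecessary.

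**AMS(MOS) subject classifications.** 90C33, 90C51, 90C25

## 1. Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone, let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and put $\mathcal C=\{z\mid g(z)\le0\}$. We study the problem of finding $z\in\mathcal C$ with
$$(z'-z)^T\Phi(z)\ge0\quad\text{for all }z'\in\mathcal C. \tag{1}$$
Its optimality conditions, with multipliers $\lambda$ and slacks $y$, are
$$f(z,\lambda):=\Phi(z)+Dg(z)^T\lambda=0,\qquad y+g(z)=0,\qquad \Lambda Ye=0,\qquad(\lambda,y)\ge0. \tag{2}$$

Write $r_f=-f$, $r_g=y+g(z)$ and $\mu=\lambda^Ty/m$. The algorithm of Ralph and Wright [8, 9] searches along solutions of
$$\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix}
\begin{bmatrix}\Delta z\\ \Delta\lambda\\ \Delta y\end{bmatrix}
=\begin{bmatrix}r_f\\ r_g\\ -\Lambda Ye+\sigma\mu e\end{bmatrix}. \tag{3}$$
It keeps the products $\lambda_iy_i$ balanced and the residual norms below a multiple of $\mu$.

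The main theorem of [9] gives superlinear convergence with no rank condition on the active constraints. One of its standing assumptions, however, concerns the run rather than the problem: the iterates must have a limit point. One might expect this to follow from the other assumptions, which provide monotonicity, a Slater point and a unique solution $z^*$. It does follow when $\Phi$ and $g$ are affine.

We show that it does not follow in general, even for
$$\min\ \phi(z)\quad\text{subject to}\quad z\ge0 \tag{4}$$
with $\phi$ smooth and strictly convex, and with independent constraints at the solution. In our example the iterates jump from side to side of a valley and climb it forever. Each step reduces the residual norm by essentially the amount that Newton's method predicts, or more. The analysis covers a general class of long-step rules, and an added Armijo test on the residual of (2) does not prevent the failure. A test on the residual *vector* does prevent it.

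Monteiro and Wright [7] showed, for linear complementarity problems, that methods of this type need strict complementarity to converge superlinearly. The limit point hypothesis seems to have had no comparable justification, although boundedness of the iterates is assumed in other residual-based analyses, such as that of El-Bakry, Tapia, Tsuchiya and Zhang [2]. The closest published failures arise in ways that the assumptions of [9] exclude:

- The example of Wächter and Biegler [10], studied further by Byrd, Marazzi and Nocedal [1], has a nonlinear equality constraint and is not of the convex form considered here.
- Mascarenhas [6], and Jarre and Toint [4] for strictly convex functions, make damped Newton iterates approach a finite point that is not stationary.
- Haeser, Hinder and Ye [3] show that multipliers can diverge on convex problems that have no Slater point.

Our positive results use a monotonicity argument that is standard for infeasible methods (compare [3, 5]). We do not claim the cases of bounded $\mathcal C$, strongly monotone $\Phi$, or affine data as new.

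## 2. The Algorithm

This section recalls what we need from [9] and states the results.

**2.1. Notation and Terminology.** Norms are Euclidean, $e$ is the vector of ones, and $\Lambda$, $Y$ are the diagonal matrices formed from $\lambda$, $y$. We write $w_i=\lambda_iy_i$ and $\pi_i=\Delta\lambda_i\Delta y_i$. A step of length $\alpha$ along (3) gives
$$w_i(\alpha)=(1-\alpha)w_i+\alpha\sigma\mu+\alpha^2\pi_i. \tag{5}$$
We abbreviate $f(z^k,\lambda^k)$ to $f^k$, and similarly for other quantities.

Let $\mathcal K$ be the recession cone of $\mathcal C$, and define
$$\Gamma=\inf_{d\in\mathcal K,\ \|d\|=1}\ \sup_{x\in\mathcal C}\ d^T\Phi(x).$$
When $\Phi=\nabla\phi$, this is the least asymptotic slope of $\phi$ along a feasible ray. We have $\Gamma=\infty$ if $\mathcal C$ is bounded or $\Phi$ is strongly monotone.

**2.2. Assumptions.** The conditions placed on the problem in [9] are as follows.

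1. $\Phi$ is $C^1$ and monotone, and each $g_i$ is $C^2$ and convex.
2. $D_zf(z,\lambda)$ is positive definite on $\ker Dg(z)$ for all $z$ and all $\lambda>0$.
3. Some $\bar z$ has $g(\bar z)<0$.
4. Some solution $(z^*,\lambda^*,y^*)$ of (2) has $\lambda^*+y^*>0$.
5. $D\Phi$ and each $D^2g_i$ are Lipschitz near $z^*$.
6. For each multiplier $\lambda$ at $z^*$, the two-sided projection of $D_zf(z^*,\lambda)$ onto the kernel of the active constraint Jacobian is invertible.

Under these assumptions the matrix in (3) is nonsingular when $(\lambda,y)>0$, and $z^*$ is the only solution of (1). See [9, Section 2.2] and [8, Lemma 4.2].

**2.3. The Algorithm.** The $k$th iterate satisfies
$$(\lambda,y)>0,\qquad w_i\ge\gamma_k\mu\ \ (i=1,\dots,m), \tag{6}$$
$$\|r_f\|\le\beta_k\mu,\qquad\|r_g\|\le\beta_k\mu. \tag{7}$$
Here $\gamma_0=\gamma_{\max}\le\frac12$ and $\beta_0=\beta_{\min}>0$. A starting point is *admissible* if it satisfies these conditions for $k=0$.

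Each iteration first tries a *fast step*, which has $\sigma=0$ and length at most one, and keeps $(\lambda,y)$ nonnegative. The step is accepted only if it multiplies $\mu$ by at most a fixed $\rho<\frac14$. In that case $\beta_k$ grows by a factor of at most $\frac32$, and $\gamma_k$ decreases but stays above a fixed $\gamma_{\min}>0$. We need no further details of fast steps.

Otherwise $\gamma_k$ and $\beta_k$ are kept and a *safe step* is taken. One selects $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$. The step length is the first of $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ for which the new point satisfies (6), (7) and
$$\mu(\alpha)\le[1-\alpha\kappa(1-\sigma)]\mu. \tag{8}$$
The parameters satisfy $\chi,\kappa\in(0,1)$, $\bar\sigma\in(0,\frac12)$ and $\bar\alpha\in(0,1]$. Note that both $\mu_k$ and $\beta_k\mu_k$ are nonincreasing.

The choice of $\sigma$ and $\alpha^0$ is left open in [9]. By a *selection rule* we mean a choice of them as Borel functions of the iterates so far and of the values of $\Phi,D\Phi,g,Dg,D^2g_i$ at those iterates.

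**2.4. Convergence and Divergence.** We start from the following result, in which $\hat\tau\in(0,1)$ is a parameter of the fast step.

**Theorem 2.1** (Ralph and Wright [9, Section 2.4]). *Let Assumptions 1–6 hold. If the sequence of iterates is infinite and has a limit point, then it converges to a solution of (2) with R-order at least $1+\hat\tau$, and $\mu_k\to0$ with Q-order at least $1+\hat\tau$.*

Our main result is that the limit point need not exist. For problem (4) we take $\Phi=\nabla\phi$ and $g(z)=-z$.

**Theorem 2.2.** *Fix the parameters of the algorithm and a selection rule. There is a $C^\infty$ function $\phi$ on $\mathbb R^3$ with the following properties.*

*(i) Its Hessian is positive definite everywhere, its derivatives of each order at least two are bounded, and $\nabla\phi(0)>0$. Thus (4) satisfies Assumptions 1–6, with $z^*=0$ and independent active constraints.*

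*(ii) For each large $T$, the set $\mathcal X_T$ defined in (12) has positive volume and consists of pairs $(z^0,\lambda^0)$ that are admissible with $y^0=z^0$. Consider the pairs in $\mathcal X_T$ from which the algorithm takes only safe steps and*
$$\|z^k\|\to\infty,\qquad \mu_k\ge\mu_0/4,\qquad\|f^{k+1}\|\le(1-\alpha_k/2)\|f^k\|\quad\text{for all }k.$$
*Their proportion, by volume, tends to one as $T\to\infty$ through the powers of two.*

The failure is governed by the initial width $\beta_{\min}\mu_0$ of the neighborhood (7).

**Theorem 2.3.** *(i) Let Assumptions 1–6 hold. Then $\Gamma>0$, and the iterates from an admissible starting point are bounded in each of these cases:*

- *$\Gamma=\infty$;*
- *$\Phi$ and $g$ are affine;*
- *$r_g^0\ge0$ and $\beta_{\min}\mu_0<\Gamma$.*

*(ii) Fix the parameters, a selection rule and $\epsilon>0$. In some dimension there are a linearly constrained convex program satisfying Assumptions 1–6 and an admissible starting point such that $r_g^0=0$, $\beta_{\min}\mu_0\le(1+\epsilon)\Gamma$ and $\|z^k\|\to\infty$.*

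Since $\Gamma$ is usually unknown, we also give a repair that does not use it.

**Theorem 2.4.** *Let Assumptions 1–6 hold and let the starting point be admissible. Whenever $\mu_k\|z^k\|>1$, add to the safe-step line search the test*
$$\big\|f(z^k+\alpha\Delta z,\lambda^k+\alpha\Delta\lambda)-(1-\alpha)f^k\big\|\le\alpha/\|z^k\|. \tag{9}$$
*Then either the algorithm stops at a solution or the conclusions of Theorem 2.1 hold.*

## 3. A Family of Problems with Divergent Iterates

We first build a valley on both walls of which the Newton step points away from the solution. We then show that the iterates escape unless one of them lands on the valley floor. A small random displacement of the floor makes such a landing unlikely.

**3.1. The Objective Function.** Fix $n\ge3$ and $\eta\in(0,\frac1{10}]$, and write $t=z_1+z_2$ and $s=z_1-z_2$. Let $A,B:\mathbb R\to\mathbb R$ satisfy
$$A''(x)=c_A(1+x^2)^{-17/32},\quad A'(+\infty)=2,\qquad B''(x)=c_B(1+x^2)^{-9/16},\quad B'(+\infty)=-1.$$
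The constants $c_A,c_B$ are chosen so that each second derivative has integral $\frac12$. Then $A'>\frac32$, $A'(0)=\frac74$ and $B'(0)=-\frac54$.

Let $\omega$ be a $C^\infty$ function supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For a sequence $\xi=(\xi_j)_{j\ge2}$ in $[-1,1]$, put
$$\zeta(t)=c_\zeta\sum_{j\ge2}j\,\xi_j\,\omega(t^{1/4}-j)\quad(t>0),\qquad\zeta(t)=0\quad(t\le0).$$
This function vanishes for $t\le1$, and at most two terms are nonzero at any $t$. Hence, uniformly in $\xi$,
$$\zeta=O(t^{1/4}),\qquad\zeta'=O(t^{-1/2}),\qquad\zeta''=O(t^{-5/4}), \tag{10}$$
and all higher derivatives are bounded. Since $B''$ decays like $t^{-9/8}$, we can fix $c_\zeta>0$ so that $|\zeta''|\le B''/2$ for every $\xi$.

Let $h$ be an even convex $C^\infty$ function with $h(x)=|x|$ for $|x|\ge1$. Define
$$\begin{aligned}
\phi_\pm(z)&=A(t\pm\eta s+z_3)+B(t)\pm\zeta(t)+\tfrac12\sum_{i\ge3}(1+z_i)^2,\\
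\delta&=\tfrac12(\phi_+-\phi_-),\qquad\phi=\tfrac12(\phi_++\phi_-)+h(\delta).
\end{aligned} \tag{11}$$
We call $\{z\mid|\delta(z)|\le1\}$ the *floor*. Off the floor, $\phi=\max(\phi_+,\phi_-)$.

**Lemma 3.1.** *For every $\xi$, the function $\phi$ on $\mathbb R^n$ has the properties listed in Theorem 2.2(i).*

*Proof.* For either sign, $(t\pm\eta s+z_3,\,t,\,z_3,\dots,z_n)$ is a linear coordinate system. In it, $\phi_\pm$ is separable with positive second derivatives. Since $|h'|\le1$, the matrix
$$D^2\phi=\tfrac12(1+h'(\delta))D^2\phi_++\tfrac12(1-h'(\delta))D^2\phi_-+h''(\delta)\nabla\delta\nabla\delta^T$$
is positive definite.

All derivatives of positive order of $A,B,\zeta,h$ and $\delta$ are bounded, which gives the derivative bounds. Because $\delta(0)=0$ and $h'(0)=0$, we have $\nabla\phi(0)=(\frac12,\frac12,\frac{11}4,1,\dots,1)$. Assumptions 1–6 now follow from $Dg=-I$. ∎

**3.2. Long-Step Rules.** If $y^0=z^0$, then (3) keeps $y=z$ throughout and reduces to
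$$\nabla\phi+D^2\phi\,\Delta z=\lambda+\Delta\lambda,\qquad\lambda_i+\Delta\lambda_i=\frac{\sigma\mu}{z_i}-\frac{w_i}{z_i^2}\Delta z_i .$$
A *long-step rule* with constants $\gamma\in(0,\frac12]$ and $\theta>0$ is a choice of $\sigma_k\in[0,1]$ and $\alpha_k\in(0,1]$ such that:

- **(R1)** $\sigma_k$ and $\alpha_k$ are Borel functions of iterates $0,\dots,k$ and of $\nabla\phi$, $D^2\phi$ at those iterates.
- **(R2)** The new iterate is positive and has $w_i\ge\gamma\mu$ for all $i$.
- **(R3)** $\alpha_k\ge\theta\min(1,\mu_k/\|\pi^k\|)$.

Fix $M\ge5$. Let $\mathcal X_T$ be the set of pairs $(z,\lambda)$ with
$$z_1,z_2\in[T,2T],\qquad\lambda_i\in[2M,3M]\ \ (i\ge3),\qquad\lambda_iz_i\in[M^2,(1+\eta)M^2]\ \ (\text{all }i). \tag{12}$$
Given a starting pair in $\mathcal X_T$, call a positive pair $(z,\lambda)$ *regular* if
$$\begin{gathered}
t\ge T,\qquad\min(z_1,z_2)\ge\gamma t/100,\qquad\gamma\mu\le w_i\le2M^2\ \ (\text{all }i),\\
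|z_i-z_i^0|\le\tfrac1{10},\qquad|\lambda_i-\lambda_i^0|\le\tfrac1{10}\qquad(i\ge3).
\end{gathered}$$
The starting pair is regular.

From now on $T$ is large. The positive constants $c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n,\eta,M,\gamma,\theta$. The symbol $o(\cdot)$ refers to $T\to\infty$, uniformly in everything except these five numbers.

At a regular pair we have $z_1,z_2\asymp t$ and $w_i\asymp\mu\asymp1$ for all $i$, while $z_i,\lambda_i\asymp1$ for $i\ge3$. We put $q_i=\lambda_i-1-z_i$ for $i\ge3$. Since $z_3^0\le0.55M$, we have $q_3\ge6$.

Exchanging $z_1$ with $z_2$ and $\xi$ with $-\xi$ exchanges the two walls, so it suffices to analyze a step from a point with $\delta>1$. At such a point, (10) and $A'>\frac32$ give
$$s\ge-O(t^{1/4}),\qquad\text{so that}\quad z_1\ge0.4t,\quad z_2\le0.6t. \tag{13}$$

**Lemma 3.2.** *Let $(z,\lambda)$ be regular with $\delta(z)>1$, let $\sigma\in[0,1]$, and put $p=t+\eta s+z_3$. Then*
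$$A''(p)\Delta p=-2+o(1),\qquad B''(t)\Delta t=1+o(1),\qquad\Delta t\asymp-\Delta z_1\asymp\Delta z_2\asymp t^{9/8}.$$
*For $i\ge3$, we have $\Delta z_i,\Delta\lambda_i=O(1)$ and $\Delta q_i=-q_i+o(1)$.*

*Proof.* Near $z$ we have $\phi=\phi_+$. Put
$$P=A'(p)+A''(p)\Delta p,\qquad Q=(B'+\zeta')(t)+(B''+\zeta'')(t)\Delta t,\qquad E=t^{-1}+t^{-2}\|\Delta z\|.$$
The first two Newton equations give $(1+\eta)P+Q=O(E)$ and $(1-\eta)P+Q=O(E)$. Hence $P,Q=O(E)$. The third equation is
$$P+1+z_3+(1+w_3/z_3^2)\Delta z_3=\sigma\mu/z_3,$$
and the later ones have the same form without $P$. Thus $\Delta z_i=O(1+E)$ for $i\ge3$.

Since $p\asymp t$, we have $A''(p)\asymp t^{-17/16}$. Also $B''+\zeta''=(1+o(1))B''\asymp t^{-9/8}$. It follows that
$$\|\Delta z\|=O\big(t^{9/8}(1+E)\big)=O(t^{9/8})+O(t^{-7/8})\|\Delta z\|.$$
For large $T$ this gives $\|\Delta z\|=O(t^{9/8})$ and $E=O(t^{-7/8})$. Now $P,Q=o(1)$ yields the formulas for $\Delta p$ and $\Delta t$.

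Next, $\eta\Delta s=\Delta p-\Delta t-\Delta z_3=-(1+o(1))\Delta t$. As $\eta\le\frac1{10}$, this gives the signs and sizes of $\Delta z_1=\frac12(\Delta t+\Delta s)$ and $\Delta z_2=\frac12(\Delta t-\Delta s)$. Finally, $q_i+\Delta q_i$ equals $P$ for $i=3$ and zero for $i>3$, and $\Delta\lambda_i=\Delta q_i+\Delta z_i$. ∎

We use a superscript $+$ for values after a step.

**Lemma 3.3.** *Let $(z,\lambda)$ be regular and off the floor. Let $\sigma\in[0,1]$, and let $\alpha\in(0,1]$ keep $(z^+,\lambda^+)\ge0$. Then:*

*(a) $t<t^+\le2t$ and $\alpha=O\big(t^{-1/8}-(t^+)^{-1/8}\big)$.*

*(b) $w_i^+\le(1-\alpha)w_i+\alpha\sigma\mu+O(\alpha^2)$ for all $i$.*

*(c) If (R3) holds, then $\alpha\ge ct^{-1/4}$ and $(t^+)^{1/8}\ge t^{1/8}+c$.*

*(d) If $w_1^+,w_2^+\ge0.3\gamma M^2$, then $\min(z_1^+,z_2^+)\ge\gamma t^+/100$.*

*Proof.* Assume $\delta>1$, and put $u_i=\Delta z_i/z_i$ and $v_i=\Delta\lambda_i/\lambda_i$. Then $u_i+v_i=\sigma\mu/w_i-1=O(1)$. The factors $1+\alpha u_i$ and $1+\alpha v_i$ are therefore nonnegative with sum $2+O(\alpha)$. Since $u_2\asymp t^{1/8}$, we get $\alpha=O(t^{-1/8})$, and so every such factor is at most $2.5$.

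By (13), $t^+\le z_1+2.5z_2\le2t$. Together with $t^+-t\asymp\alpha t^{9/8}$, this proves (a).

Part (b) follows from (5) and $\pi_i=w_iu_iv_i\le w_i(u_i+v_i)^2/4$.

For (c), Lemma 3.2 gives $\|\pi\|=O(t^{1/4})$. Hence $\alpha\ge ct^{-1/4}$ and $t^+-t\ge ct^{7/8}$, and we use $t^+\le2t$ again.

For (d), the ratio $z_2/t$ increases, because $z_2$ increases and $z_1$ decreases. Also
$$\frac{z_1^+}{z_1}=\frac{w_1^+}{w_1(1+\alpha v_1)}\ge\frac{0.3\gamma}{2\cdot2.5}=0.06\gamma .$$
Thus $z_1^+\ge0.024\gamma t\ge\gamma t^+/100$. ∎

The next lemma explains why the residual norm gives no warning. The variable $z_3$ was placed in the argument of $A$ so that jumping across the valley helps to reduce this norm.

**Lemma 3.4.** *At a regular pair off the floor,*
$$f_1+f_2=2+o(1),\qquad|f_1-f_2|=4\eta+o(1),\qquad|f_i|\le4M\ \ (i\ge3). \tag{14}$$
*If a step satisfying (R3) joins two such pairs, then $\|f^+\|\le(1-\alpha+o(\alpha))\|f\|$.*

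*Proof.* Put $a=A'(t+\eta|s|+z_3)=2+o(1)$ and $b=-B'(t)=1+o(1)$. Suppose $\delta>1$. By (13), $a-A'(p)=O(t^{1/4-17/16})$. Also $\lambda_1,\lambda_2=O(1/t)$ and $\zeta'=O(t^{-1/2})$. Therefore
$$f=\big((1+\eta)a-b,\ (1-\eta)a-b,\ a-q_3,\ -q_4,\dots,-q_n\big)+O(t^{-1/2}).$$
On the other wall the first two entries are exchanged. This proves (14). It also shows that on both walls $\|f\|^2=G(a,b,q)+O(t^{-1/2})$, where
$$G(a,b,q)=2(a-b)^2+2\eta^2a^2+(q_3-a)^2+\sum_{i\ge4}q_i^2 .$$
For $(a,b)$ near $(2,1)$ and $q_3\ge6$, the function $G$ is decreasing in both $a$ and $b$.

Consider a step from the wall $\delta>1$. By Lemma 3.3, $t^{-1/2}=o(\alpha)$ and $\alpha\Delta p=O(t^{15/16})=o(p)$. Since $|s^+|\ge s^+$, Lemma 3.2 gives
$$a^+\ge A'(p+\alpha\Delta p)=A'(p)-2\alpha+o(\alpha)=(1-\alpha)a+o(\alpha).$$
Since $B''$ decreases on $[0,\infty)$,
$$b^+\ge b-\alpha B''(t)\Delta t=(1-\alpha)b+o(\alpha).$$
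Finally, $q^+=(1-\alpha)q+o(\alpha)$. The monotonicity and homogeneity of $G$ now give $\|f^+\|^2\le(1-\alpha)^2\|f\|^2+o(\alpha)$. The claim follows because $\|f\|\ge1$ by (14). ∎

We now let the $\xi_j$ be independent and uniformly distributed on $[-1,1]$.

**Theorem 3.5.** *Let $T$ be large, and fix a long-step rule and a starting pair in $\mathcal X_T$. With probability $1-O(T^{-1/8})$, all iterates are regular and off the floor. On this event, for all $k$,*
$$t_k\ge(T^{1/8}+ck)^8,\qquad\sum_l\alpha_l=O(T^{-1/8}),\qquad w_i^k\ge M^2-o(1)\ \ (i\ge3), \tag{15}$$
$$\|f^{k+1}\|\le(1-\alpha_k+o(\alpha_k))\|f^k\|. \tag{16}$$

*Proof.* Let $N\le\infty$ be the first index for which $z^N$ lies on the floor. We show by induction that every iterate with $k\le N$ is regular.

Suppose that iterates $0,\dots,k-1$ are regular and off the floor. The bound in Lemma 3.3(a) telescopes to $\sum_{l<k}\alpha_l=O(T^{-1/8})$. By Lemma 3.2, the coordinates $z_i,\lambda_i$ with $i\ge3$ have therefore moved by $O(T^{-1/8})$ in total. Hence $w_i^k\ge M^2-o(1)$ for $i\ge3$, and
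$$\mu_k\ge(1-2/n)M^2-o(1)\ge0.3M^2. \tag{17}$$
Lemma 3.3(b) gives $w_i^k\le1.1M^2+o(1)$ for all $i$. Condition (R2) and Lemma 3.3(d) supply the remaining requirements, so iterate $k$ is regular.

Lemma 3.3(c) now gives $t_k^{1/8}\ge T^{1/8}+ck$ for $k\le N$. For large $T$ it also gives
$$t_k^{1/4}\ge t_{k-1}^{1/4}+2\qquad(1\le k\le N). \tag{18}$$

Let $J_k$ be the integer nearest to $t_k^{1/4}$, with ties rounded up, and let $\mathcal E_{kj}$ be the event $\{N\ge k,\ J_k=j\}$. Take $\xi\in\mathcal E_{kj}$ and change $\xi_j$ alone. This changes $\phi$ and $\delta$ only where $|t^{1/4}-j|\le1$. By (18), all earlier iterates have $t^{1/4}\le j-\frac32$. By (R1), iterates $0,\dots,k$ are unchanged, and the new sequence still belongs to $\mathcal E_{kj}$.

On the other hand, $\delta(z^k)$ is an affine function of $\xi_j$ with slope $c_\zeta j$. The condition $|\delta(z^k)|\le1$ thus confines $\xi_j$ to an interval of length $2/(c_\zeta j)$. By Fubini's theorem,
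$$\Pr(N=k,\ J_k=j)\le\Pr(\mathcal E_{kj})/(c_\zeta j).$$
The events $\mathcal E_{kj}$ are disjoint for fixed $k$, and they are empty unless $j\ge\frac12(T^{1/8}+ck)^2$. Hence
$$\Pr(N<\infty)\le\frac2{c_\zeta}\sum_{k\ge0}(T^{1/8}+ck)^{-2}=O(T^{-1/8}).$$
When $N=\infty$, we have proved (15), and (16) is Lemma 3.4. ∎

These steps also pass an Armijo test on the squared residual $\Theta=\|f\|^2+\|w\|^2$ of (2). The derivative of $\Theta$ along (3) is
$$\Theta'=-2\|f\|^2-2(\|w\|^2-\sigma n\mu^2)\le-2.$$
By (16) and Lemma 3.3(b), $\Theta^+\le\Theta+\alpha\Theta'+o(\alpha)$. So for any fixed Armijo constant below one, the test holds at every step once $T$ is large.

**3.3. Application to the Algorithm of Section 2.** It is convenient to allow a nonsingular substitution $z=Sx$ that does not depend on $\xi$. The problem becomes that of minimizing $\phi(Sx)$ subject to $-Sx\le0$. Assumptions 1–6, the variables $\lambda,y$ and the Newton steps are preserved, while $f$ is replaced by $S^Tf$.

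Define the *reduced rule* to take only safe steps, with $\gamma_k=\gamma_{\max}$ and with the tests (7) omitted.

**Lemma 3.6.** *The reduced rule is a long-step rule whose constants depend only on $\gamma_{\max},\bar\alpha,\bar\sigma,\chi,\kappa$. Suppose that $T$ is large, that the event in Theorem 3.5 occurs for this rule, and that*
$$\|S^Tf^k\|\le\beta_{\min}\mu_k\quad\text{for all }k. \tag{19}$$
*Then the full algorithm generates the same sequence.*

*Proof.* Conditions (R1) and (R2) are clear. Put $c_0=\min(\bar\sigma/4,(1-\kappa)/2)$. By (5),
$$w_i(\alpha)-\gamma_{\max}\mu(\alpha)\ge\tfrac12\alpha\bar\sigma\mu-2\alpha^2\|\pi\|,\qquad
\mu(\alpha)\le[1-\alpha(1-\sigma)]\mu+\alpha^2\|\pi\|.$$
If $\alpha\le1$ and $\alpha\|\pi\|\le c_0\mu$, then the products (5) also stay positive along the whole step, so (6) and (8) hold. This proves (R3) with $\theta=\min(\bar\alpha,\chi c_0)$.

Suppose that the two sequences agree through iterate $k$ and that no fast step has been accepted. By Lemma 3.3(a), a trial fast step has length $O(T^{-1/8})$. It changes the products $w_i$ with $i\ge3$ by $o(1)$. By (15), its endpoint has
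$$\mu\ge0.3M^2>\tfrac14(1.1M^2)\ge\rho\mu_k,$$
so it is rejected.

In the safe step, every trial length rejected by the reduced rule is rejected again. The length accepted by the reduced rule passes (7), by (19) and $r_g=0$. ∎

*Proof of Theorem 2.2.* Take $n=3$, $\eta=\frac1{10}$, $S=I$ and $M=\max(5,20/\beta_{\min})$. On $\mathcal X_T$ each entry of $f^0$ is at most $3M$ in magnitude, so
$$\|f^0\|\le6M\le0.3\beta_{\min}M^2.$$
Also $w_i^0\ge\mu_0/1.1$. Every starting pair is therefore admissible.

On the event in Theorem 3.5, the bounds (16) and (17) imply (19). By Lemma 3.6, the algorithm then behaves as stated in (ii).

Let $F_T(\xi)$ be the proportion of $\mathcal X_T$ on which this event fails. By Fubini's theorem, the expectation of $F_T$ is $O(T^{-1/8})$. These bounds are summable over the powers of two, so $F_{2^j}(\xi)\to0$ for almost every $\xi$. Fix any such $\xi$. Lemma 3.1 gives (i). ∎

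*Proof of Theorem 2.3(ii).* Take $M=5$ and $n\ge4$, and put
$$R=\frac{\beta_{\min}(1-3/n)M^2}{1+3\eta},\qquad K=4M\sqrt{n/\eta}.$$
Define $S$ by $x=R^{-1}(t,\ \sqrt\eta\,s,\ Kz_3,\dots,Kz_n)$. Take $T$ large and any starting pair in $\mathcal X_T$, and choose $\xi$ in the event of Theorem 3.5 for the reduced rule. By (14), at every iterate,
$$\|S^Tf\|^2=R^2\Big[\frac{(f_1+f_2)^2}4+\frac{(f_1-f_2)^2}{4\eta}+\frac1{K^2}\sum_{i\ge3}f_i^2\Big]\le R^2(1+5\eta+o(1)).$$
Hence $\|S^Tf\|\le(1+3\eta)R$, and (17) gives (19). By Lemma 3.6, the iterates of the full algorithm tend to infinity.

It remains to bound $\Gamma$. The recession directions are the vectors $S^{-1}d$ with $d\ge0$, and
$$\sup_{z\ge0}d^T\nabla\phi(z)\ge\lim_{\tau\to\infty}\phi(\tau d)/\tau.$$
The limit is infinite if $d_i>0$ for some $i\ge3$. Otherwise, with $t=d_1+d_2$ and $s=d_1-d_2$, we have $|s|\le t$, and the limit equals
$$t+2\eta|s|\ge\sqrt{t^2+\eta s^2}=R\|S^{-1}d\|.$$
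Thus $\Gamma\ge R$, and
$$\frac{\beta_{\min}\mu_0}\Gamma\le\frac{(1+\eta)(1+3\eta)}{1-3/n}.$$
This is at most $1+\epsilon$ when $\eta$ is small and $n$ is large. ∎

## 4. Bounds on the Iterates

Throughout this section, Assumptions 1–6 hold.

**Lemma 4.1.** $\Gamma>0$.

*Proof.* The supremum in the definition of $\Gamma$ is lower semicontinuous in $d$. So if $\Gamma\le0$, some unit vector $d\in\mathcal K$ has $d^T\Phi(x)\le0$ for all $x\in\mathcal C$. By monotonicity, $\Phi(x)^T(x-z^*-d)\ge0$ for all $x\in\mathcal C$. Letting $x$ tend to $z^*+d$ along segments in $\mathcal C$ shows that $z^*+d$ solves (1). This contradicts uniqueness. ∎

Consider any sequence of steps along (3), with lengths $\alpha_k\in(0,1]$, for which $(\lambda^k,y^k)>0$ and $\mu_k$, $f^k$, $r_g^k$ are bounded. Put $\nu_k=\prod_{l<k}(1-\alpha_l)$ and $\nu=\lim\nu_k<1$. Convexity of $g$ gives $r_g^{k+1}\ge(1-\alpha_k)r_g^k$, so $r_g^k\ge\nu_kr_g^0$. Monotonicity of $\Phi$ and convexity of $g$ give, for every $x\in\mathbb R^n$,
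$$(f^k-\Phi(x))^T(z^k-x)+m\mu_k\ge(\lambda^k)^T(r_g^k-g(x)). \tag{20}$$

**Lemma 4.2.** *For such a sequence, the following hold.*

*(a) The pair $(\lambda^k,y^k)$ is bounded on every subsequence on which $z^k$ is bounded.*

*(b) If $\{z^k\}$ is unbounded, then some limit point $\hat f$ of $\{f^k\}$ satisfies*
$$\|\hat f-\nu f^0\|\ge(1-\nu)\Gamma.$$
*If in addition $r_g^0\ge0$ or $r_g^k\to0$, then $\|\hat f\|\ge\Gamma$.*

*Proof.* Take (20) at $z^0$ with weight $\nu_k$ and at $x\in\mathcal C$ with weight $1-\nu_k$, and add. This gives
$$\begin{aligned}
&\nu_k(f^k-\Phi(z^0))^T(z^k-z^0)+(1-\nu_k)(f^k-\Phi(x))^T(z^k-x)+m\mu_k\\
&\qquad\ge(\lambda^k)^T\big(\nu_ky^0-(1-\nu_k)g(x)\big)\ge0.
\end{aligned} \tag{21}$$
When $x=\bar z$, the entries of the vector multiplying $\lambda^k$ are bounded below by a positive constant. So $\lambda^k$ is bounded wherever $z^k$ is, and so is $y^k=r_g^k-g(z^k)$. This proves (a).

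For (b), pass to a subsequence with $\|z^k\|\to\infty$, $z^k/\|z^k\|\to d$ and $f^k\to\hat f$. The values $g(z^k)$ are bounded above, so convexity gives $g(x+\tau d)\le g(x)$ for all $x$ and all $\tau\ge0$. Hence $d\in\mathcal K$ and $Dg(z^0)d\le0$. The latter implies $d^Tf^0\le d^T\Phi(z^0)$.

Dividing (21) by $\|z^k\|$ and taking limits, we obtain
$$d^T(\hat f-\nu f^0)\ge(1-\nu)\,d^T\Phi(x)\quad\text{for all }x\in\mathcal C.$$
This proves the first claim.

Under either additional hypothesis, the right side of (20) is eventually nonnegative whenever $g(x)<0$. The same limit then gives $d^T\hat f\ge d^T\Phi(x)$. Such points $x$ are dense in $\mathcal C$, so $\|\hat f\|\ge\Gamma$. ∎

*Proof of Theorem 2.3(i).* By Lemma 4.2(a), it suffices to bound $z^k$. The first inequality of Lemma 4.2(b) is impossible if $\Gamma=\infty$. It is also impossible for affine data, since then $f^k=\nu_kf^0$. In the third case, $\|f^k\|\le\beta_k\mu_k\le\beta_{\min}\mu_0<\Gamma$ rules out the second inequality. ∎

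*Proof of Theorem 2.4.* The left side of (9) is $o(\alpha)$ as $\alpha\to0$, so each line search terminates. Suppose that the sequence is infinite and that $\mu_k\downarrow\mu_\infty>0$. Then only finitely many steps are fast.

We first show that $\|z^k\|$ cannot tend to infinity. If it did, fix $\Gamma'\in(0,\Gamma)$. After discarding finitely many iterates and renumbering, (9) would give
$$\|f^{k+1}-(1-\alpha_k)f^k\|\le\alpha_k\Gamma'\quad\text{for all }k.$$
By induction, $\|f^k-\nu_kf^0\|\le(1-\nu_k)\Gamma'$. This contradicts Lemma 4.2(b).

By Lemma 4.2(a), some subsequence of the iterates is therefore bounded. Since $w_i\ge\gamma_{\min}\mu_\infty$, it lies in a compact set on which $(\lambda,y)>0$. On this set the solutions of (3) are bounded. Uniformly along the subsequence, as $\alpha\to0$,
$$\begin{gathered}
r_f(\alpha)=(1-\alpha)r_f+o(\alpha),\qquad r_g(\alpha)=(1-\alpha)r_g+o(\alpha),\\
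w(\alpha)=(1-\alpha)w+\alpha\sigma\mu e+O(\alpha^2).
\end{gathered}$$
Because $\sigma\mu\ge\bar\sigma\mu_\infty$ and $\beta_k\ge\beta_{\min}$, the tests (6)–(9) hold for all $\alpha$ below a fixed positive number. The step lengths on the subsequence are thus bounded away from zero. Then (8) forces $\mu_\infty=0$, a contradiction.

Hence $\mu_k\to0$, and (7) gives $f^k\to0$ and $r_g^k\to0$. (The $\beta_k$ are bounded; see [9, Section 2.2].) Lemmas 4.1 and 4.2 now show that the whole sequence is bounded.

It follows that $\mu_k\|z^k\|\to0$, so (9) is used in only finitely many iterations. In each of these, regard the accepted length as the first trial length $\alpha^0$. The sequence is then a run of the unmodified algorithm with a smaller positive value of $\bar\alpha$, and Theorem 2.1 applies. ∎

## 5. Conclusions

The rank condition of [8] could be dropped in [9], but the limit point hypothesis cannot be dropped from the theorem of either paper. Tests on centrality and on the residual norm allow the residual to drift in direction while the iterates escape. When $r_g^0\ge0$, a neighborhood narrower than $\Gamma$ prevents this, and no larger multiple of $\Gamma$ does so in every dimension. The test (9) prevents it from every admissible starting point.

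The problem in Theorem 2.2 depends on the selection rule through $\xi$, although almost every $\xi$ works for a given rule. Our analysis does not cover line searches that use values of the objective or of a barrier function. We do not know whether divergence can occur for a linear objective with nonlinear convex constraints.

## References

[1] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Mathematical Programming, 99 (2004), pp. 127–148.

[2] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, Journal of Optimization Theory and Applications, 89 (1996), pp. 507–541.

[3] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, Mathematical Programming, 186 (2021), pp. 257–288.

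[4] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Mathematical Programming, 158 (2016), pp. 23–34.

[5] M. Kojima, T. Noma, and A. Yoshise, *Global convergence in infeasible-interior-point algorithms*, Mathematical Programming, 65 (1994), pp. 43–72.

[6] W. F. Mascarenhas, *Newton's iterates can converge to non-stationary points*, Mathematical Programming, 112 (2008), pp. 327–334.

[7] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[8] D. Ralph and S. J. Wright, *Superlinear convergence of an interior-point method for monotone variational inequalities*, in Complementarity and Variational Problems: State of the Art, M. C. Ferris and J.-S. Pang, eds., SIAM, 1997, pp. 345–385.

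[9] D. Ralph and S. J. Wright, *Superlinear convergence of an interior-point method despite dependent constraints*, Mathematics of Operations Research, 25 (2000), pp. 179–194. Section numbers refer to the preprint.

[10] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Mathematical Programming, 88 (2000), pp. 565–574.
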